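\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newtheorem{definition}[theorem]{Definition}
\def\R{{\mathbb R}}
\def\E{{\mathbb E}}
\def\Pr{{\mathbb P}}
\def\Q{{\mathbb Q}}
\def\one{{\bf 1}}
\def\cA{{\mathcal A}}
\def\cD{{\mathcal D}}
\def\cE{{\mathcal E}}
\def\cF{{\mathcal F}}
\def\cG{{\mathcal G}}
\def\cL{{\mathcal L}}
\def\cN{{\mathcal N}}
\def\eps{\epsilon}
\def\dist{\operatorname{dist}}
\def\prf{\noindent{\bf Proof. }}
\def\qed{\hfill$\blacksquare$\medskip}

\begin{document}
\title{Stochastic Approximation and Cooperative Dynamics without Irreducibility}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
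We study Robbins--Monro algorithms with steps of order $1/n$ whose mean vector field is cooperative and dissipative. When the field is also irreducible, Bena\"{\i}m and Faure showed that the limit set is almost surely an arc of equilibria that are not linearly unstable. We remove irreducibility. For every such field of class $C^{2+\alpha}$, with no condition on its zeros, the fraction of time that bounded paths spend away from these equilibria tends to zero in probability. The same holds for $C^1$ fields with a fixed block structure. Bounded paths converge almost surely to a single such equilibrium if zero is never a multiple eigenvalue at one of them, or if the field is real analytic with a fixed block structure. In particular, logit fictitious play converges almost surely in every finite supermodular game, strict or not. A supermodular game with $C^\infty$ choice functions shows that, in general, the limit set need not consist of equilibria.
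\end{abstract}

\noindent{\bf MSC2020 Subject classification:} 62L20, 37C65, 37C50, 91A26.

\section{Introduction}

Given a Lipschitz vector field $F$ on $\R^d$ and a probability space with a filtration $(\cF_n)_n$, consider adapted sequences $(x_n)_n$ and $(U_n)_n$ related by
\begin{equation}\label{eq:RM}
x_{n+1}-x_n=\gamma_{n+1}\left(F(x_n)+U_{n+1}\right).
\end{equation}

\begin{hypothesis}\label{H:RM}
There are constants $0<c\le C$ such that, for all $n$:
\begin{itemize}
\item[$(i)$] $\gamma_n$ is deterministic and $c\le n\gamma_n\le C$;
\item[$(ii)$] $\E(U_{n+1}\mid\cF_n)=0$ and $\E(\|U_{n+1}\|^2\mid\cF_n)\le C$;
\item[$(iii)$] $\E(|\langle\ell,U_{n+1}\rangle|\mid\cF_n)\ge c$ for every probability vector $\ell\in\R^d$.
\end{itemize}
\end{hypothesis}

Since [Ljung, 1977], such recursions have been studied through the equation $\dot x=F(x)$. The limit set of a bounded path is internally chain transitive for this equation ([Bena\"{\i}m, 1996], [Bena\"{\i}m and Hirsch, 1996]). Nondegenerate noise rules out convergence to a linearly unstable equilibrium ([Pemantle, 1990]; see [Raimond and Tarr\`es, 2023] for recent results).

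Much more is known when $F$ is \emph{cooperative}, meaning that $\partial F_i/\partial x_j\ge0$ for $i\ne j$, and \emph{irreducible}, meaning that all its Jacobian matrices are irreducible [Hirsch, 1985]. Let $\cE^-$ be the set of equilibria that are not linearly unstable. Continuing [Bena\"{\i}m, 2000], Theorem 4.4 and Corollary 4.6 of [Bena\"{\i}m and Faure, 2012] show that, for a dissipative field of this kind and $\gamma_n=1/n$,
\begin{itemize}
\item[$(a)$] the limit set is almost surely an ordered arc in $\cE^-$;
\item[$(b)$] it is a single point if $F$ is real analytic.
\end{itemize}
The same conclusions follow for stochastic fictitious play in \emph{strictly} supermodular games, which extends [Hofbauer and Sandholm, 2002].

Irreducibility is essential to that proof. It provides the description of chain transitive sets in [Hirsch, 1999], and the invariant hypersurfaces from which the noise repels the process. It is also assumed in the results on constant steps [Bena\"{\i}m and Hirsch, 1999] and on zero-noise limits [Jiang et al., 2025]. Yet it fails as soon as one group of variables influences another without being influenced in return. For reducible fields, [Angeli et al., 2009] describe transitive attracting sets, but a limit set of (\ref{eq:RM}) need not be of that type.

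This paper treats reducible fields. First, in section \ref{sec:nonconv}, we prove that for every dissipative cooperative field of class $C^{2+\alpha}$,
\begin{equation}\label{eq:main}
\frac1{\log n}\sum_{k=1}^n\frac1k\min\{1,\dist(x_k,\cE^-)\}\longrightarrow0
\end{equation}
in probability on the event that $(x_n)_n$ is bounded. Class $C^1$ suffices if the Jacobian has a fixed block structure, for instance if it is irreducible. In particular, the process almost surely does not converge to a compact set disjoint from $\cE^-$. No invariant manifold and no hyperbolicity is assumed. The main tool is a comparison principle: a large enough upward fluctuation outweighs all later noise.

Secondly, in section \ref{sec:coop}, we deduce almost sure convergence to a single point of $\cE^-$ in two cases: when zero is not a multiple eigenvalue at any point of $\cE^-$, and when $F$ is real analytic with a fixed block structure. The first case contains all irreducible fields, so it gives $(a)$, and $(b)$ without analyticity.

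Thirdly, in section \ref{sec:games}, we prove that logit fictitious play converges in every finite supermodular game. We also construct a supermodular game with $C^\infty$ choice functions in which, with positive probability, the limit set contains points that are not equilibria. Thus $(a)$ is false without irreducibility, and (\ref{eq:main}) cannot be improved to almost sure convergence of $\dist(x_n,\cE^-)$. We do not know whether the averages in (\ref{eq:main}) always converge almost surely.

\section{Background, Notation and Hypotheses}

We use the maximum norm on vectors and the induced norm on matrices. The field $F$ has Lipschitz constant $L\ge1$ and flow $\Phi$. Inequalities between vectors or matrices are entrywise, $x\ll y$ means strict inequality in every entry, and $\one=(1,\dots,1)$. For a set of indices $I$, the corresponding subvector and principal submatrix are $x_I$ and $A_{II}$. The $i$th row of $A$ is $A_i$. The limit set of a curve $x$ is $\cL(x)$.

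Let $\lambda(A)$ be the largest real part of an eigenvalue of $A$. By Schur triangularization, matrices of order at most $d$ and norm at most $L$ satisfy
\begin{equation}\label{eq:schur}
\|e^{hA}\|\le C(d,L)(1+h)^d e^{h\lambda(A)},\qquad h\ge0.
\end{equation}
A matrix is \emph{Metzler} if its off-diagonal entries are nonnegative. We use the following classical facts ([Berman and Plemmons, 1994], [Smith, 1995]).
\begin{itemize}
\item[(M1)] If $A$ is Metzler, $\lambda(A)$ is an eigenvalue with nonnegative left and right eigenvectors, and every other eigenvalue has smaller real part. It is nondecreasing in the entries, and it is the maximum of $\lambda$ over the irreducible diagonal blocks (blocks of order one count as irreducible). If $A$ is irreducible, $\lambda(A)$ is algebraically simple, its eigenvectors are positive, $e^{tA}\gg0$ for $t>0$, and proper principal submatrices have smaller $\lambda$.
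\item[(M2)] If the matrices $A(t)$ are Metzler of norm at most $L$, the resolvent of $\dot w=A(t)w$ satisfies $M(t,s)\ge e^{-L(t-s)}\mathrm{Id}$ for $t\ge s$. Hence, for curves in a convex set on which $F$ is cooperative, $x(0)\le y(0)$ and $\dot x-F(x)\le\dot y-F(y)$ imply $x(t)\le y(t)$ for $t\ge0$.
\end{itemize}

Say that $j$ \emph{influences} $i$ at $x$ if $j=i$, or if there are distinct indices $j=j_0,\dots,j_n=i$ with $\partial F_{j_{l+1}}/\partial x_{j_l}(x)>0$ for all $l<n$.

\begin{hypothesis}\label{H:F}
There is an open convex set $\cD\subset\R^d$ such that:
\begin{itemize}
\item[$(i)$] $F$ is $C^1$ and cooperative on $\cD$;
\item[$(ii)$] $\cD$ is positively invariant, and contains a compact invariant set $\cA$ which attracts each compact subset of $\cD$ uniformly;
\item[$(iii)$] at least one of the following holds:
\begin{itemize}
\item[{\rm(S)}] on $\cD$, $F$ has locally $\alpha$-H\"older second derivatives, for some $\alpha\in(0,1]$;
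\item[{\rm(B)}] the influence relation is the same at all points of $\cD$.
\end{itemize}
\end{itemize}
\end{hypothesis}

This hypothesis is in force throughout. Condition (B) is what we call a fixed block structure, and irreducible fields satisfy it. Under (S) the pattern of zeros of $DF$ may vary arbitrarily. We let $\cE\subset\cA$ be the set of zeros of $F$ in $\cD$, and
\[\cE^-=\{p\in\cE:\lambda(DF(p))\le0\}.\]

Fix a compact convex neighborhood $\cN\subset\cD$ of $\cA$. There are a compact set $K\subset\cD$ and $\eps_0\in(0,1]$ such that
\begin{equation}\label{eq:confine}
x(0)\in\cN,\quad\|\dot x-F(x)\|\le\eps_0\quad\Longrightarrow\quad x(t)\in K\mbox{ for all }t\ge0.
\end{equation}
Indeed, some $\Phi_T$ maps $\cN$ into its interior, and Gronwall's lemma applies on successive intervals of length $T$. Given $\kappa>0$, an \emph{$\eps$-orbit} is a continuous, piecewise $C^1$ curve $x$ such that
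\[\|\dot x(t)-F(x(t))\|\le\eps e^{-\kappa t},\qquad t\ge0.\]

We work with a continuous process $X$, deterministic times $t_k$ with $1\le t_{k+1}-t_k\le2$, and a filtration $(\cG_k)_k$ such that $X(t)$ is $\cG_k$-measurable for $t\le t_k$. Put
\[\xi_k=X(t_{k+1})-\Phi_{t_{k+1}-t_k}(X(t_k)),\qquad
\Delta_k=\sup_{t_k\le t\le t_{k+1}}\|X(t)-\Phi_{t-t_k}(X(t_k))\|.\]

\begin{hypothesis}\label{H:X}
There are positive numbers $b,C_0,\sigma_k$ with $\sigma_{k+j}\le C_0e^{-bj}\sigma_k$ for $j,k\ge0$, such that on $\{X(t_k)\in\cN\}$:
\begin{itemize}
\item[$(i)$] $\E(\Delta_k\mid\cG_k)\le C_0\sigma_k$;
\item[$(ii)$] for each $r>0$ there are constants $\pi(r)>0$ and $k(r)$ with
\[\Pr(\xi_k\ge r\sigma_k\one\mid\cG_k)\ge\pi(r),\qquad k\ge k(r).\]
\end{itemize}
\end{hypothesis}

This replaces Hypotheses 2.1 and 3.8 of [Bena\"{\i}m and Faure, 2012]. It covers both families of processes for which those were verified.

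\begin{example}[Robbins--Monro algorithms]\label{ex:RM}{\rm
Under Hypothesis \ref{H:RM}, let $\tau_n=\gamma_1+\dots+\gamma_n$ and let $X$ be the piecewise affine process with $X(\tau_n)=x_n$. Proposition 3.12 of [Bena\"{\i}m and Faure, 2012] assumes a uniformly positive definite conditional covariance and bounded conditional moments of some order above two. By H\"older's inequality these imply Hypothesis \ref{H:RM} $(iii)$.}
\end{example}

\begin{example}[Diffusion processes]\label{ex:SDE}{\rm
Let $dX=F(X)\,dt+\sqrt{\gamma(t)}\,dB_t$, where $B$ is a standard Brownian motion, $\gamma>0$, and $\dot\gamma/\gamma$ stays between two negative constants.}
\end{example}

\begin{proposition}\label{prop:examples}
Both examples satisfy Hypothesis \ref{H:X}.
\end{proposition}
The proof is deferred to section \ref{sec:app}.

Our results hold on the event
\[\Omega_\cA=\{\dist(X(t),\cA)\to0\}.\]
In both examples the limit set of a bounded path is almost surely invariant [Bena\"{\i}m, 1999]. So if $\cA$ is a global attractor in $\R^d$, then $\Omega_\cA$ is, up to a null set, the event that $X$ is bounded.

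It is convenient to replace $X$ by a piecewise $C^1$ curve. Set $Z=X$ before $t_0$, and
\[Z(t)=\Phi_{t-t_k}(X(t_k))+\frac{t-t_k}{t_{k+1}-t_k}\,\xi_k,\qquad t_k\le t\le t_{k+1}.\]
Then $Z(t_k)=X(t_k)$, and on this interval $\|Z-X\|\le2\Delta_k$ and $\|\dot Z-F(Z)\|\le(L+1)\Delta_k$. Hypothesis \ref{H:X} $(i)$ gives a constant $C_*$ such that
\begin{equation}\label{eq:Sk}
S_k:=(L+1)\sum_{j\ge1}e^{bj/2}\Delta_{k+j}1_{\{X(t_{k+j})\in\cN\}}
\quad\mbox{satisfies}\quad\E(S_k\mid\cG_{k+1})\le C_*\sigma_k.
\end{equation}
From now on $\kappa=b/4$. If $X(t_{k+j})\in\cN$ for all $j\ge1$, then $Z(t_{k+1}+\cdot)$ is an $S_k$-orbit. In particular, almost surely on $\Omega_\cA$, both $Z-X$ and $\dot Z-F(Z)$ tend to zero exponentially fast.

\section{Non convergence toward sets without stable equilibria}\label{sec:nonconv}

The argument has three parts. We show that a perturbation of the initial condition dominates an exponentially decreasing forcing. We deduce that two suitably ordered $\eps$-orbits are separated by a definite gap when the lower one lingers away from $\cE^-$. Finally, the noise produces arbitrarily long chains of ordered paths, while $\cA$ has room for only a bounded number of gaps. This last idea is modeled on the proof of almost everywhere convergence in [Hirsch, 1985].

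\subsection{The linearized equation}

Let $x$ be an $\eps_0$-orbit starting in $\cN$. Put $A(t)=DF(x(t))$, with resolvent $M(t,s)$, and define positive vectors $u(t)$ and $v(t)$ by
\[\dot u=Au+e^{-\kappa t}\one,\qquad\dot v=Av,\qquad u(0)=v(0)=\one.\]
\emph{All constants in this subsection are independent of $x$.} For $s\le t$,
\begin{equation}\label{eq:ubasic}
u(t)\ge M(t,s)u(s)\ge e^{-L(t-s)}u(s),\qquad u(t)\ge L^{-1}e^{-\kappa t}\one,
\end{equation}
the last inequality because $\dot u_i\ge-Lu_i+e^{-\kappa t}$. The vector $f=F(x)$ is bounded and solves $\dot f=Af+A(\dot x-f)$. Variation of constants and (\ref{eq:ubasic}) therefore give
\begin{equation}\label{eq:speed}
|\dot x_j|\le C\min\{1,u_j\},\qquad j=1,\dots,d.
\end{equation}

The first lemma says that the $i$th row of the Jacobian is almost constant while $u_i$ is small, even if other coordinates move.

\begin{lemma}\label{lem:rigid}
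There are $\beta\in(0,1]$ and a nondecreasing function $\varpi$, with $\varpi(r)\to0$ as $r\to0$, such that for all $i$ and $s\le t$,
\[\|A_i(t)-A_i(s)\|\le\varpi\left(u_i(t)^\beta+\int_s^tu_i(r)^\beta dr\right).\]
Under {\rm(S)} one can take $\varpi(r)=Cr$.
\end{lemma}

\prf Assume (S) and put $\beta=\alpha/(1+\alpha)$. For $j\ne i$ the function $g=\partial_jF_i$ is nonnegative on $\cD$. Hence, on $K$ and for $0<h\le h_0$, Taylor's formula gives $0\le g\pm h\,\partial_kg+Ch^{1+\alpha}$. Taking $h=h_0(g/L)^{1/(1+\alpha)}$, or letting $h\to0$ if $g=0$, we get
\[|\partial_kg|\le Cg^\beta.\]
This is the H\"older form of the inequality of [Glaeser, 1963]. By the symmetry of second derivatives and (\ref{eq:speed}),
\[|\dot A_{ik}|=\Big|\sum_j\partial_k(\partial_jF_i)(x)\,\dot x_j\Big|
\le Cu_i^\beta+C\sum_{j\ne i}(A_{ij}u_j)^\beta
\le C\big(\dot u_i+(L+1)u_i\big)^\beta.\]
If $t-s\le1$, H\"older's inequality and (\ref{eq:ubasic}) bound the integral of the right side over $[s,t]$ by $Cu_i(t)^\beta$. In general, cut $[s,t]$ at the points $t-n$ and use $u_i(t-n)^\beta\le C\int_{t-n}^{t-n+1}u_i^\beta$ for $n\ge1$.

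Assume (B), and let $P$ be the set of indices that influence $i$. Since $\cD$ is convex, $F_i$ depends only on $x_P$, and its gradient is a uniformly continuous function of $x_P$ on $K$. Let $j\in P$. By compactness, at each point of $K$ there is a path from $j$ to $i$ whose Jacobian entries exceed a fixed positive constant. Along $x$, they exceed half that constant for a fixed length of time. So for each $h\in(0,1]$ there is $c_h>0$ with $M(r+h,r)_{ij}\ge c_h$, whence
\begin{equation}\label{eq:harnack}
u_i(r+h)\ge c_h\,u_j(r),\qquad j\in P,\ r\ge0.
\end{equation}
By (\ref{eq:speed}), $\|x_P(t)-x_P(s)\|\le Ch+Cc_h^{-1}\int_s^tu_i$ for every $h\in(0,1]$. The lemma follows with $\beta=1$. \qed

\begin{lemma}\label{lem:spectral}
For each $\delta\in(0,1]$ there is $c(\delta)>0$ such that, for all $t\ge0$ and all nonempty sets $I$,
\[\|u_I(t)\|\ge c(\delta)\exp\big(t\min\{0,\lambda(A_{II}(t))-\delta\}\big).\]
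Under {\rm(S)} one can take $c(\delta)=c\,\delta^N$ for some constants $c,N>0$.
\end{lemma}

\prf Put $\lambda=\lambda(A_{II}(t))$, $\mu=\min\{0,\lambda-\delta\}$ and $\eta=\delta/(4dL)$. Let $\ell\ge0$ be a left eigenvector of $A_{II}(t)$ for $\lambda$, with largest entry $1$. One of the $d$ intervals $[\eta^{n+1},\eta^n)$, $0\le n<d$, contains no entry of $\ell$. For this $n$ let $J=\{i\in I:\ell_i\ge\eta^n\}$.

Let $[s_0,t]\subset[0,t]$ be the largest interval on which $\|A_i(s)-A_i(t)\|\le\eta^d$ for all $i\in J$. For $s$ in this interval and $j\in J$,
\[\sum_{i\in J}\ell_iA_{ij}(s)\ge\lambda\ell_j-dL\eta^{n+1}-d\eta^d\ge(\lambda-\delta/2)\ell_j.\]
For $j\notin J$ the left side is nonnegative. Thus $\psi=\sum_{i\in J}\ell_iu_i$ satisfies $\dot\psi\ge(\mu+\delta/2)\psi$ on $[s_0,t]$.

Suppose that $\|u_I(t)\|\le\theta e^{\mu t}$. Integrating backward and using $\mu\le0$, we find
\[u_i(s)\le d\eta^{-d}\theta\,e^{-\delta(t-s)/2},\qquad i\in J,\ s_0\le s\le t.\]
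Suppose also that
\[d\eta^{-d}\theta<1\qquad\mbox{and}\qquad
\varpi\Big((d\eta^{-d}\theta)^\beta\big(1+\tfrac2{\beta\delta}\big)\Big)<\eta^d.\]
Then Lemma \ref{lem:rigid} and continuity force $s_0=0$, so that $u_i(0)<1$ for $i\in J$, which is false. Hence any $\theta$ satisfying these two inequalities can serve as $c(\delta)$. When $\varpi$ is linear, $\theta=c\,\delta^N$ will do. \qed

\begin{proposition}\label{prop:dom}
There are $R,\kappa'>0$ such that
\[u(t)\le R\,\big(v(t)+e^{-\kappa't}\one\big),\qquad t\ge0.\]
\end{proposition}

\noindent{\bf Proof under (S).} Let $t\ge0$, $h\ge1$, $\theta\in(0,1]$ and $I=\{j:u_j(t)\le\theta\}$. Put $E=\|e^{hA_{II}(t)}\|$, with $E=0$ if $I$ is empty. We claim that, for some constant $C_1$,
\begin{equation}\label{eq:window}
M(t+h,t)\one\le\big(E+e^{C_1h}\theta^\beta\big)\one+e^{C_1h}\theta^{-1}u(t+h).
\end{equation}
For $s\in[t,t+h]$ let $g(s)=e^{(s-t)A_{II}(t)}\one_I$, extended by zero outside $I$, and let $r=Ag-\dot g$. If $j\in I$, Lemma \ref{lem:rigid} and (\ref{eq:ubasic}) give
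\[|r_j(s)|=|(A_j(s)-A_j(t))g(s)|\le e^{Ch}u_j(s)^\beta\le e^{Ch}\big(\theta^\beta+u_j(s)/\theta\big).\]
If $j\notin I$, the final bound holds as well, because $|r_j(s)|\le Le^{Lh}$ and $u_j(s)\ge e^{-Lh}\theta$. Now $\one\le g(t)+u(t)/\theta$ and
\[M(t+h,t)g(t)=g(t+h)+\int_t^{t+h}M(t+h,s)r(s)\,ds.\]
Since $M(t+h,s)u(s)\le u(t+h)$ and $M(t+h,s)\one\le e^{Lh}\one$, the claim follows.

We next show by induction, starting from a large $k_0$, that
\begin{equation}\label{eq:induct}
u(k^2)\le R_k\,v(k^2)+e^{-a_kk^2}\one,\qquad\kappa/4\le a_k\le\kappa/2,
\end{equation}
with $(R_k)_k$ bounded. At $k_0$ take $a_{k_0}=\kappa/2$ and $R_{k_0}$ large, using $v(t)\ge e^{-Lt}\one$. Assume (\ref{eq:induct}) and set
\[t=k^2,\qquad h=2k+1,\qquad z=e^{-a_kt},\qquad\theta=z\,e^{(C_1+1)h}.\]
For large $k$ we have $\theta<\min\{1,c\,t^{-N}\}$. Variation of constants and (\ref{eq:window}) yield
\[(1-e^{-h})\,u(t+h)\le R_k\,v(t+h)+z\Big(E+e^{C_1h}\theta^\beta+he^{Lh-\kappa t/2}\Big)\one.\]
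If $I$ is nonempty, Lemma \ref{lem:spectral} with $\delta=1/t$ gives
\[t\,\lambda(A_{II}(t))\le\log\theta+C\log t\le-a_kt+Ch.\]
As $h^2\le9t$, (\ref{eq:schur}) implies $E\le Ch^de^{-a_kh}$. The other two terms in the parenthesis are at most $e^{-c'k^2}$ for large $k$, with $c'>0$. So the vector inequality in (\ref{eq:induct}) holds at $k+1$ with
\[R_{k+1}=\frac{R_k}{1-e^{-2k-1}},\qquad a_{k+1}=a_k-\frac{C_2\log k}{(k+1)^2},\]
where $C_2$ does not depend on $k_0$. The sequence $(R_k)_k$ is bounded, and for $k_0$ large the decrements of $a_k$ add up to less than $\kappa/4$. This proves (\ref{eq:induct}). Between consecutive squares the remainder grows by a factor at most $e^{Ck}$, so the proposition holds with $\kappa'=\kappa/8$.

\medskip\noindent{\bf Proof under (B).} We argue by induction over the classes of mutually influencing indices. Let $I$ be a class and $P\supset I$ the set of indices that influence it. Assume that $u_j\le R_1(v_j+e^{-2at})$ for $j\in P\setminus I$, where $R_1\ge1$ and $0<2a\le\min\{1,\kappa\}$. For a small $\theta\in(0,1)$, let $\tau\in(0,\infty]$ be the first time at which $\|u_P(t)\|\le\theta e^{-at}$.

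On $[0,\tau]$, (\ref{eq:harnack}) and (\ref{eq:ubasic}) give $u_i(t)\ge c\theta e^{-at}$ for $i\in I$. Put $\rho(t)=R_1^{-1}\exp(-\Lambda\int_0^te^{-as}ds)$ and $y=\rho u-v$. For $j\in P\setminus I$ we have $y_j\le\rho R_1e^{-2at}$. Therefore
\[\dot y_I\le A_{II}\,y_I+\rho\,e^{-2at}(LR_1+1-\Lambda c\theta)\one_I.\]
For $\Lambda$ large, (M2) gives $y_I\le0$. Thus $u_I\le R_1e^{\Lambda/a}v_I$ on $[0,\tau]$.

Suppose $\tau<\infty$. If $\theta<c(a/4)$, Lemma \ref{lem:spectral} gives $\lambda(A_{PP}(\tau))\le-3a/4$. By (\ref{eq:schur}), $\|e^{sA_{PP}(\tau)}\|\le C_3e^{-as/2}$. The vector $u_P$ solves $\dot u_P=A_{PP}u_P+e^{-\kappa t}\one_P$, and $e^{-\kappa\tau}\le L\theta e^{-a\tau}$ by (\ref{eq:ubasic}). So, as long as $\|A_{PP}(t)-A_{PP}(\tau)\|\le a/(4C_3)$, Gronwall's lemma gives
\[\|u_P(t)\|\le C\theta\,e^{-a\tau}e^{-a(t-\tau)/4},\]
with $C$ independent of $\theta$. For $\theta$ small, Lemma \ref{lem:rigid} then shows that the threshold $a/(4C_3)$ is never reached. Hence $\|u_I(t)\|\le Ce^{-at/4}$ for all $t\ge\tau$, which completes the induction. \qed

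\subsection{Ordered pairs of orbits}

\begin{definition}{\rm
We write $x\prec y$ if, for some $\eps\in(0,\eps_0]$, both curves are $\eps$-orbits starting in the interior of $\cN$, and $y(0)-x(0)\gg3R\eps\one$.}
\end{definition}

The two curves may be driven by different forcings, so they need not remain ordered. Their limit points do. These lie in $\cA$, since limit sets of $\eps$-orbits in $K$ are compact and invariant.

\begin{proposition}\label{prop:compare}
Let $x\prec y$ and let $(p,q)$ be a limit point of $(x(t),y(t))$ as $t\to\infty$.
\begin{itemize}
\item[$(i)$] $\Phi_\tau(p)\le q$ for all sufficiently small $\tau\ge0$.
\item[$(ii)$] If $\lambda(DF(z)_{II})\ge\lambda_0>0$ on a neighborhood in $\cD$ of $\{z:p\le z\le q\}$, then $p_I\ne q_I$.
\end{itemize}
\end{proposition}

\prf Put $e^0=\dot x-F(x)$ and $e^1=\dot y-F(y)$. For $\theta\in[0,1]$ let $x^\theta$ solve
\[\dot x^\theta=F(x^\theta)+(1-\theta)e^0+\theta e^1,\qquad x^\theta(0)=(1-\theta)x(0)+\theta y(0).\]
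It is an $\eps$-orbit starting in $\cN$. Let $u^\theta,v^\theta$ be the associated vectors. The derivative $w=\partial_\theta x^\theta$ solves $\dot w=DF(x^\theta)w+e^1-e^0$ with $w(0)\ge3R\eps\one$. By Proposition \ref{prop:dom},
\begin{equation}\label{eq:homotopy}
\partial_\theta x^\theta(t)\ge3R\eps\,v^\theta(t)-2\eps\,u^\theta(t)\ge\eps\,u^\theta(t)-3R\eps\,e^{-\kappa't}\one.
\end{equation}
Integrating in $\theta$ gives $p\le q$. For small $\tau>0$ we also have $x(\tau+\cdot)\prec y$, and $(\Phi_\tau(p),q)$ is a limit point of this pair. This proves $(i)$.

Let $(x(s_n),y(s_n))\to(p,q)$ with $s_n\to\infty$. By (\ref{eq:homotopy}), $p-o(1)\le x^\theta(s_n)\le q+o(1)$ uniformly in $\theta$. In case $(ii)$, Lemma \ref{lem:spectral} with $\delta=\min\{1,\lambda_0\}$ gives $\sum_{i\in I}u_i^\theta(s_n)\ge c(\delta)$ for large $n$. Integrating (\ref{eq:homotopy}) again, $\sum_{i\in I}(q_i-p_i)\ge\eps c(\delta)$. \qed

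A point is \emph{recurrent} for a flow if it belongs to both its $\alpha$-limit set and its $\omega$-limit set. For tuples of points we use the product flow. The next proof is an instance of the sliding method of [Berestycki and Nirenberg, 1991].

\begin{lemma}\label{lem:slide}
Let $(p,q)\in\cA^2$ be recurrent. If $\Phi_\tau(p)\le q$ for all small $\tau\ge0$, then $\Phi_\tau(p)\le q$ for all $\tau\ge0$.
\end{lemma}

\prf Write $p(t),q(t)$ for the two orbits. Suppose that $[0,\theta]$, with $0<\theta<\infty$, is the maximal interval on which the inequality holds. Then $p(t+\tau)\le q(t)$ for $\tau\in[0,\theta]$ and $t\ge0$. Forward recurrence extends this to all $t\in\R$.

Fix $i$ and let $g(t)=q_i(t)-p_i(t+\theta)$. If $g(0)>0$, then $p_i(\tau)\le q_i$ for $\tau$ slightly larger than $\theta$. Suppose $g(0)=0$. By (M2), $e^{Lt}g(t)$ is nonnegative and nondecreasing, so $g$ vanishes on $(-\infty,0]$. By backward recurrence it vanishes on $\R$. Hence $p_i(t+\tau)\le p_i(t+\theta)$ for all $t$ and all $\tau\in[0,\theta]$. So $p_i(\cdot)$ is nondecreasing, and by recurrence it is constant. In both cases the $i$th inequality persists beyond $\theta$, which contradicts maximality. \qed

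Call a compact set $\Gamma\subset\cA$ \emph{separating} if there is $\delta>0$ with the following property: whenever $x\prec y$ and $(p,q)$ is a recurrent limit point of $(x,y)$ with $p\in\Gamma$, one has $\|q-p\|\ge\delta$.

\begin{proposition}\label{prop:cover}
The recurrent points of $\cA\setminus\cE^-$ are covered by countably many separating sets.
\end{proposition}

\prf By Proposition \ref{prop:compare} and Lemma \ref{lem:slide}, the sets
\[\{p\in\cA:\Phi_\tau(p)_i\ge p_i+1/n\},\qquad\tau>0\mbox{ rational},\ n\ge1,\ 1\le i\le d,\]
are separating. A point outside all of them has a nonincreasing forward orbit. If it is recurrent, it is an equilibrium.

It remains to find a separating neighborhood in $\cE$ of each $p_0\in\cE\setminus\cE^-$. Choose $I$ such that $DF(p_0)_{II}$ is irreducible with $\lambda>0$. Slightly lowering its diagonal entries and its positive off-diagonal entries, we get an irreducible Metzler matrix $B$ with $\lambda(B)>0$, and $\rho>0$, such that $z\in\cD$ and $DF(z)_{II}\ge B$ whenever $\|z-p_0\|\le3\rho$. Let $r$ be the positive right eigenvector of $B$ of norm one, extended by zero outside $I$. Put
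\[\Gamma=\{p\in\cE:\|p-p_0\|\le\rho\},\qquad\delta=\rho\min_{i\in I}r_i.\]

Let $(p,q)$ be as in the definition and suppose $\|q-p\|<\delta$. By Proposition \ref{prop:compare}, $w(t)=\Phi_t(q)-p$ is nonnegative for $t\ge0$, and $w_I(0)\ne0$. For small $t$ we have $\dot w_I\ge Bw_I$. Hence $S(t)=\min_{i\in I}w_i(t)/r_i$ belongs to $(0,\rho)$ at some time $t_*>0$. Whenever $0<S(t)<\rho$ and $i$ attains the minimum, $\Phi_t(q)\ge p+S(t)r$ with equality in coordinate $i$, so
\[\dot w_i(t)\ge F_i(p+S(t)r)\ge S(t)\lambda(B)r_i>0.\]
It follows that $\liminf_{t\to\infty}S(t)>S(t_*)$. This contradicts the recurrence of $q$. \qed

\subsection{Non convergence}

We now assume Hypothesis \ref{H:X}. The next lemma combines a large fluctuation, a quiet future and L\'evy's zero-one law, in the manner of Lemma 3.7 of [Bena\"{\i}m and Faure, 2012].

\begin{lemma}\label{lem:chain}
Let $E\subset\Omega_\cA$ be an event of $\cG_\infty=\sigma(\bigcup_k\cG_k)$ with positive probability, and let $m\ge1$. There are a time $t$ and events $E_0,\dots,E_m\subset E$ of positive probability such that, for all $l<m$,
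\[Z(t+\cdot,\omega)\prec Z(t+\cdot,\omega')\qquad\mbox{whenever }\omega\in E_l,\ \omega'\in E_{l+1}.\]
\end{lemma}

\prf Shrinking $E$, we may assume that on $E$ one has $X(t_k)\in\cN$ for all $k\ge k_0$. Define
\[r_0=1,\qquad r_l'=r_l+2C_0/\pi(r_l),\qquad r_{l+1}=r_l'+6RC_*+2,\]
and $\pi_*=\frac14\min_{l\le m}\pi(r_l)$. By Hypothesis \ref{H:X}, (\ref{eq:Sk}) and Markov's inequality, the events
\[H_{k,l}=\{r_l\sigma_k\one\le\xi_k\le r_l'\sigma_k\one\}\cap\{S_k\le2C_*\sigma_k\},\qquad l\le m,\]
satisfy $\Pr(H_{k,l}\mid\cG_k)\ge\pi_*$ on $\{X(t_k)\in\cN\}$ for large $k$.

Let $\cN$ contain the $2\rho$-neighborhood of $\cA$, and put $Y_k=\Phi_{t_{k+1}-t_k}(X(t_k))$. By L\'evy's zero-one law, for all large $k$ the event
\[\{X(t_k)\in\cN,\ \dist(Y_k,\cA)\le\rho,\ \Pr(E\mid\cG_k)>1-\pi_*/2\}\]
has positive probability. Fix such a $k\ge k_0$, with $r_m'\sigma_k<\rho$ and $\eps:=2C_*\sigma_k\le\eps_0$. Intersect this event with $\{Y_k\in Q\}$, where $Q$ is a cube of side $\sigma_k$ chosen so that the intersection $H\in\cG_k$ still has positive probability.

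The events $E_l=E\cap H\cap H_{k,l}$ have probability at least $\pi_*\Pr(H)/2$. On each of them, $Z(t_{k+1}+\cdot)$ is an $\eps$-orbit starting at $Y_k+\xi_k$, in the interior of $\cN$. Any starting point on $E_{l+1}$ exceeds any starting point on $E_l$ by at least $(r_{l+1}-r_l'-1)\sigma_k\one\gg3R\eps\one$. \qed

\begin{theorem}\label{th:main}
Under Hypotheses \ref{H:F} and \ref{H:X},
\[\lim_{T\to\infty}\E\left(1_{\Omega_\cA}\,\frac1T\int_0^T\min\{1,\dist(X(t),\cE^-)\}\,dt\right)=0.\]
In particular, $\cL(X)\cap\cE^-\ne\emptyset$ almost surely on $\Omega_\cA$, and
\[\Pr(X(t)\to\Gamma)=0\]
for every compact invariant set $\Gamma\subset\cD$ disjoint from $\cE^-$.
\end{theorem}

\prf Let $\mu_T=\frac1T\int_0^T\delta_{Z(t)}dt$ and $\overline\mu_T=\E(1_{\Omega_\cA}\mu_T)$. Almost surely on $\Omega_\cA$, $Z$ approaches $\cA$ and $Z(t+s)-\Phi_s(Z(t))\to0$ for each $s>0$. So every sequence of times tending to infinity has a subsequence along which $\overline\mu_T$ converges weakly to an invariant measure on $\cA$.

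Suppose the first assertion fails. Then some limit $\mu=\lim_j\overline\mu_{T_j}$ charges $\cA\setminus\cE^-$. By the Poincar\'e recurrence theorem and Proposition \ref{prop:cover}, there is a separating set $\Gamma$, with constant $\delta$, such that $\mu(\Gamma)=3a>0$. Let $\Gamma_j$ be its open $1/j$-neighborhood. After extracting a subsequence of $(T_j)_j$, we have $\overline\mu_{T_j}(\Gamma_j)\ge2a$. The events
\[\Omega_j=\Omega_\cA\cap\{\mu_{T_j}(\Gamma_j)\ge a\}\]
then have probability at least $a$. Along a further subsequence their indicators converge weakly in $L^2(\cG_\infty)$ to some $h\ge0$, which vanishes outside $\Omega_\cA$ and has $\E(h)\ge a$.

Fix $m$ and apply Lemma \ref{lem:chain} to $\{h>0\}$. For each $l$,
\[\Pr(\Omega_j\cap E_l)\longrightarrow\E(h1_{E_l})>0.\]
By Fatou's lemma for the product probability, some tuple $(\omega_0,\dots,\omega_m)$ belongs to $\prod_l(\Omega_j\cap E_l)$ for infinitely many $j$. Along these $j$, let $\nu$ be a limit point of the occupation measures on $[0,T_j]$ of the curve $(Z(\cdot,\omega_0),\dots,Z(\cdot,\omega_m))$.

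The probability $\nu$ is invariant for the product flow on $\cA^{m+1}$. Each of its marginals gives mass at least $a$ to every closed neighborhood of $\Gamma$, hence to $\Gamma$. Moreover $\nu$-almost every $(p^0,\dots,p^m)$ is recurrent and is a limit point of the curve. For such a point $p^0\le\dots\le p^m$ by Proposition \ref{prop:compare}, and
\[\delta\sum_{l<m}1_\Gamma(p^l)\le\sum_{l<m}\|p^{l+1}-p^l\|\le\langle\one,p^m-p^0\rangle\le d\operatorname{diam}\cA.\]
Integration gives $ma\delta\le d\operatorname{diam}\cA$. Since $a$ and $\delta$ do not depend on $m$, this is absurd for large $m$.

The averages therefore tend to zero almost surely on $\Omega_\cA$ along some sequence of times. As $\cE^-$ is compact, it meets $\cL(X)$. The last assertion follows because compact invariant subsets of $\cD$ lie in $\cA$. \qed

\section{Application to convergence toward an equilibrium}\label{sec:coop}

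Theorem \ref{th:main} provides one point of $\cE^-$ in the limit set. We now give conditions under which it is the only limit point. Multiplicities of eigenvalues are algebraic.

\begin{proposition}\label{prop:local}
Let $H$ be a $C^1$ cooperative field on an open convex set, and let $x$ be a piecewise $C^1$ curve in a compact subset of it, with $e:=\dot x-H(x)\to0$. Let $p\in\cL(x)$ be a zero of $H$ such that $\lambda(DH(p))\le0$ and $0$ is not a multiple eigenvalue of $DH(p)$. If $x$ does not converge to $p$, then
\begin{itemize}
\item[$(i)$] $\lambda(DH(p))=0$ and $p$ is not an isolated zero of $H$;
\item[$(ii)$] $e$ does not tend to zero exponentially fast.
\end{itemize}
\end{proposition}

\prf Put $A=DH(p)$. If $\lambda(A)<0$, a quadratic Lyapunov function shows that $x(t)\to p$. So $\lambda(A)=0$, and exactly one irreducible diagonal block has $\lambda=0$. Number the coordinates so that this block contains the index $1$. A prime will denote deletion of the first coordinate, or of the first row and column. By (M1), $\lambda(A')<0$. Thus, for $y$ near $p$,
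\[-(DH(y)')^{-1}=\int_0^\infty e^{tDH(y)'}dt\ge0.\]
The implicit function theorem gives a $C^1$ map $q(s,r)$, defined near $(p_1,0)$, such that
\begin{equation}\label{eq:q}
q_1(s,r)=s,\qquad H(q(s,r))'=-r\one',\qquad\partial_sq'\ge0,\qquad\partial_rq'\gg0.
\end{equation}
Every zero of $H$ near $p$ has the form $q(s,0)$.

Let $V$ be a small closed ball centered at $p$ that does not contain $\cL(x)$. Choose $s_n<s_n^*$ tending to infinity, with $x(s_n)\to p$, $x([s_n,s_n^*])\subset V$ and $x(s_n^*)\in\partial V$. We may assume that $x(s_n^*)\to p^*$ and that the sets $x([s_n,s_n^*])$ have a Hausdorff limit $W$. It is a connected subset of $\cL(x)\cap V$ containing $p$ and $p^*$.

Let $\Psi$ be the flow of $H$, which leaves $\cL(x)$ invariant. The backward orbit of each $z\in W$ stays in $V$. Indeed, write $z=\lim x(r_n)$ with $r_n\in[s_n,s_n^*]$. Either $z=p$, or $r_n-s_n\to\infty$ and $\Psi_{-t}(z)=\lim x(r_n-t)\in V$.

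\medskip\noindent\emph{Step 1: $W$ consists of zeros of $H$.} Suppose $z\in W$ and $H(z)\ne0$. The function $f(t)=H(\Psi_t(z))$, $t\le0$, is bounded, never vanishes, and solves $\dot f=DH(\Psi_t(z))f$. This matrix is within $\eta$ of $A$, where $\eta$ is small with $V$.

Write $f=f^0+f^s$ according to the kernel and the stable subspace of $A$. On the latter, $\|e^{tA}\|\le Ce^{-2at}$ for some $a>0$. Put $m(t)=\sup_{r\le t}e^{-a(t-r)}\|f(r)\|$. Variation of constants from $-\infty$ gives $\|f^s(t)\|\le C\eta\,m(t)$. Also $\|f^0(r)\|\le\|f^0(t)\|+C\eta\,e^{a(t-r)}m(t)$ for $r\le t$. Together these give $m(t)\le\|f^0(t)\|+C\eta\,m(t)$, and so $\|f^s\|\le C\eta\|f^0\|$.

Since $A'$ is invertible, nonzero vectors of $\ker A$ have a nonzero first coordinate. Hence $f_1$ never vanishes. Replacing $H(y)$ by $-H(-y)$ if necessary, assume $f_1>0$. Then $\dot f'\ge DH(\Psi_t(z))'f'$, and the resolvent of this matrix is nonnegative and decays exponentially. As $f'$ is bounded on $(-\infty,0]$, we get $f'(0)\ge0$.

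So $H(z)\ge0$ and $H_1(z)>0$. For small $\eps>0$, the point $y$ given by $y_1=z_1$ and $y'=z'+\eps(DH(z)')^{-1}\one'$ satisfies $y\le z$ and $H(y)\gg0$. At any point $w\ge y$ with $w_i=y_i$ we have $H_i(w)\ge H_i(y)>0$. It follows that $\Psi_1(z)\gg y$, and that $x$ cannot leave $\{w\gg y\}$ once $e$ is small. Since $\Psi_1(z)\in\cL(x)$, all points of $\cL(x)$ are $\ge y$. But $\Psi_{-1}(z)\in\cL(x)$ has first coordinate less than $y_1$. This contradiction completes Step 1 and proves $(i)$.

\medskip\noindent\emph{Step 2.} By symmetry assume $p_1^*>p_1$. By Step 1, $H(q(s,0))=0$ for $p_1\le s\le p_1^*$. So $|H_1(q(s,r))|\le C_1r$ for these $s$ and small $r\ge0$. Suppose that $e$ decays exponentially. Choose $a>0$ with $e(t)=O(e^{-at})$ and $a\|\partial_rq\|\le1/2$. For $t\ge s_n$ put
\[r(t)=r_0e^{-a(t-s_n)},\qquad s(t)=\frac{p_1+p_1^*}2+(C_1+1)\int_{s_n}^tr,\qquad y(t)=q(s(t),r(t)).\]
Here $r_0>0$ is independent of $n$, and so small that $s(\infty)<p_1^*$. By (\ref{eq:q}), $\dot y-H(y)\ge\frac12r\one$, and $y(s_n)\gg p$ does not depend on $n$. For large $n$ we thus have $x(s_n)\le y(s_n)$ and $e\le\dot y-H(y)$ on $[s_n,\infty)$. By (M2), $x_1(s_n^*)\le s(\infty)<p_1^*$. This contradicts $x(s_n^*)\to p^*$. \qed

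\begin{theorem}\label{th:point}
Assume Hypotheses \ref{H:F} and \ref{H:X}, and one of the following:
\begin{itemize}
\item[$(i)$] there is no $p\in\cE^-$ at which $0$ is a multiple eigenvalue of $DF(p)$;
\item[$(ii)$] $F$ is real analytic on $\cD$ and satisfies {\rm(B)}.
\end{itemize}
Then, almost surely on $\Omega_\cA$, $X(t)$ converges to a point of $\cE^-$.
\end{theorem}

\prf By Theorem \ref{th:main}, almost surely on $\Omega_\cA$ there is a point $p\in\cL(Z)\cap\cE^-$. Since $\dot Z-F(Z)$ decays exponentially, case $(i)$ follows from Proposition \ref{prop:local} $(ii)$.

In case $(ii)$ we use the decomposition into a cascade, as in [Angeli et al., 2009]. Order the classes of mutually influencing indices so that none is influenced by a later one. Let $I$ be a class and $J$ the union of the earlier ones, and assume by induction that $Z_J\to p_J$.

The components $F_{J\cup I}$ define a vector field on the projection of $\cD$. Its zeros lie in the projection of $\cA$, as one sees by lifting a zero to $\cD$ and following the flow. So $H=F_I(p_J,\cdot)$ is an analytic, cooperative, irreducible field on an open convex set, with a compact set of zeros. Moreover $\dot Z_I-H(Z_I)\to0$ and $\lambda(DH(p_I))\le0$. By Proposition \ref{prop:local} $(i)$, to obtain $Z_I\to p_I$ it suffices to show that the compact set $\Sigma$ of nonisolated zeros of $H$ with $\lambda(DH)=0$ is empty.

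This fact is due to [Jiang, 1991]; here is a short proof. Near a point of $\Sigma$, with $q$ as in (\ref{eq:q}), the analytic function $s\mapsto H_1(q(s,0))$ has a nonisolated zero, so it vanishes identically. Along this curve of zeros $DH$ is singular, and its other eigenvalues keep negative real parts. So the curve lies in $\Sigma$. The first coordinate therefore has no maximum on $\Sigma$, and $\Sigma$ is empty. \qed

\begin{corollary}\label{cor:RM}
Let $F$ satisfy Hypothesis \ref{H:F}, with $\cA$ a global attractor in $\R^d$, and let $(x_n)_n$ satisfy (\ref{eq:RM}) and Hypothesis \ref{H:RM}. On the event that $(x_n)_n$ is bounded, (\ref{eq:main}) holds in probability. Under either condition of Theorem \ref{th:point}, $x_n$ converges almost surely on this event to a point of $\cE^-$.
\end{corollary}

\prf Combine Proposition \ref{prop:examples} with Theorems \ref{th:main} and \ref{th:point}. The time average can be replaced by the sum in (\ref{eq:main}) because $\gamma_n$ is of order $1/n$ and $x_{n+1}-x_n\to0$ almost surely on this event. \qed

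By (M1), every $C^1$ irreducible cooperative field satisfies both (B) and condition $(i)$. Condition $(i)$ also holds for any field with nondegenerate equilibria.

\section{Perturbed best response dynamic in weakly supermodular games}\label{sec:games}

\subsection{General settings}

There are $N\ge2$ players. Player $i$ has actions $1,\dots,m^i$, with $m^i\ge2$, and a payoff function $u^i$, extended multilinearly to mixed profiles. The game is \emph{supermodular} if each difference $u^i(h+1,a^{-i})-u^i(h,a^{-i})$ is nondecreasing in $a^j$ for every $j\ne i$. It is \emph{strictly} supermodular if all these dependences are strictly increasing. Strictness requires every player to affect every other, so it excludes, for example, coordination games on incomplete networks.

The choice function of player $i$ maps $\Pi\in\R^{m^i}$ to the law $C^i(\Pi)$ of the maximizer of $\Pi+\varepsilon^i$. We assume that $C^i$ is $C^1$ and that the shock $\varepsilon^i$ has a density bounded away from zero on compact sets. The logit map is a real analytic example. Put $\mathbf{br}^i(x)=C^i(u^i(\cdot,x^{-i}))$.

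In stochastic fictitious play [Fudenberg and Kreps, 1993], $\overline x_n$ is the profile of empirical action frequencies after $n$ rounds. Given the past, the players draw their next actions independently with laws $\mathbf{br}^i(\overline x_n)$. This is (\ref{eq:RM}) with $\gamma_n=1/n$ and $F(x)=\mathbf{br}(x)-x$. The zeros of $F$ are the perturbed Nash equilibria (PNE), and $\cE^-$ is the set of those that are not linearly unstable.

\subsection{Convergence}

Following [Hofbauer and Sandholm, 2002], we use the coordinates $z^i_k=\sum_{l>k}x^i(l)$, $1\le k<m^i$. Let $\cD$ be the interior of the polytope of mixed profiles in these coordinates. Extend $\mathbf{br}$ to the whole space by composing it with the nearest point projection onto $\overline\cD$. Cooperativity in the next lemma is their observation.

\begin{lemma}\label{lem:game}
In a supermodular game, $F$ satisfies Hypothesis \ref{H:F} with {\rm(B)}, and $\cA$ is a global attractor. The noise satisfies Hypothesis \ref{H:RM}. If the game is strictly supermodular, $F$ is irreducible on $\cD$.
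\end{lemma}

\prf Let $P^i_k$ be the probability under $C^i(\Pi)$ of an action larger than $k$, viewed as a function of the increments $g_h=\Pi(h+1)-\Pi(h)$. Raising $g_h$ by a small $s>0$ adds $s$ to the payoffs of all actions above $h$, so the maximizer cannot decrease. It moves from $1$ to $m^i$ when action $1$ was ahead of action $m^i$ by less than $s$ and all other actions were behind both by at least $1$. This event has probability at least $cs$. Hence $\partial P^i_k/\partial g_h>0$ for all $k,h$.

For $j\ne i$, the derivative of $g_h=u^i(h+1,x^{-i})-u^i(h,x^{-i})$ with respect to $z^j_l$ is the expectation, under the strategies of the remaining players, of
\[u^i(h+1,l+1,\cdot)-u^i(h,l+1,\cdot)-u^i(h+1,l,\cdot)+u^i(h,l,\cdot)\ge0.\]
On $\cD$ all strategies have full support, so this derivative is either always positive or identically zero. The same is then true of each off-diagonal entry of $DF$, which gives cooperativity and (B). In the strict case all entries linking different players are positive, which gives irreducibility.

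The range of $\mathbf{br}$ lies in a compact convex set $K_0\subset\cD$, and $\Phi_t(z)\in e^{-t}z+(1-e^{-t})K_0$ for $t\ge0$. So $\cD$ is positively invariant and contains a global attractor.

The noise is a bounded martingale difference, and the conditional probability of each pure profile is bounded below. For a probability vector $\ell$, the function $\langle\ell,z\rangle$ equals $0$ at the lowest pure profile and $1$ at the highest. This gives Hypothesis \ref{H:RM} $(iii)$. \qed

\begin{theorem}\label{th:game}
For stochastic fictitious play in any finite supermodular game,
\[\frac1{\log n}\sum_{k=1}^n\frac{\dist(\overline x_k,\cE^-)}k\longrightarrow0\quad\mbox{in probability}.\]
Moreover, $\overline x_n$ converges almost surely to a PNE that is not linearly unstable in each of the following cases:
\begin{itemize}
\item[$(i)$] the choice functions are real analytic, for instance logit;
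\item[$(ii)$] zero is not a multiple eigenvalue of $DF$ at any point of $\cE^-$, as is the case in strictly supermodular games.
\end{itemize}
\end{theorem}

\prf Lemma \ref{lem:game} allows us to apply Corollary \ref{cor:RM} to the bounded sequence $(\overline x_n)_n$. \qed

\subsection{A game in which play does not approach the equilibria}

\begin{theorem}\label{th:counter}
There is a supermodular game with eight players, two actions each and $C^\infty$ choice functions, in which, with positive probability, $(\overline x_n)_n$ has a limit point that is not a PNE.
\end{theorem}

\prf The players form four couples $(i,i')$, $1\le i\le4$, and their actions are $s_i,s_{i'}\in\{-1,1\}$. Player $i$ receives $\frac12s_i(s_{i'}+f_i(s))$ and player $i'$ receives $\frac12s_{i'}(s_i+f_i(s))$, where
\[f_1=f_2=0,\qquad f_3(s)=s_1+s_2,\qquad f_4(s)=6s_3.\]
This game is supermodular. Let $G_i:\R\to(-1,1)$ be an odd increasing $C^\infty$ diffeomorphism with bounded derivative. For both members of couple $i$, let the shock to action $1$ be standard normal, and let the difference of the two shocks be independent of it with density $G_i'/2$. The mean response to a payoff difference $g$ is then $G_i(g)$.

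For $m>0$ put
\[H_1(m)=\exp(1/m),\qquad H_2(m)=\exp\big(1/m+\tfrac12\sin(1/m)\big).\]
The functions $1/H_i'$ are negative, and they vanish at $0$ with all their derivatives. So, for a small $a>0$ and $i=1,2$, we can choose $G_i(m)=m+1/H_i'(m)$ on $(0,a]$. Choose $G_3$ with $G_3(m)=m$ on $[0,1/2]$ and $G_3(m)\le m$ for $m\ge0$. Finally let $G_4(m)=\tanh(2m)$.

We use mean actions $(m_i,m_{i'})$ as coordinates, and let these formulas define $F$ on all of $\R^8$. After the first round, every finite sequence of moves has positive probability. So, for large $k$, with positive probability at time $t_k$ we have $m_i=m_{i'}$ for all $i$ and $m_1=-m_2\in[a/3,a/2]$. Since the process is bounded, the proof of Hypothesis \ref{H:X} $(i)$, and hence (\ref{eq:Sk}), applies without the restriction to $\cN$. Given $\eps>0$ and $k$ large, $Z(t_k+\cdot)$ is therefore an $\eps$-orbit with conditional probability at least $1/2$.

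Consider such a curve. We may assume $\kappa<1$. As $G_i$ is increasing, $m_i-m_{i'}$ contracts at rate at least $1$, so it is $O(\eps e^{-\kappa t})$. Hence
\[\dot m_i=G_i(m_i+f_i(m))-m_i+O(\eps e^{-\kappa t}),\qquad1\le i\le4.\]
For $i=1,2$, as long as $0<|m_i|\le a$, the function $h_i=H_i(|m_i|)$ satisfies $\dot h_i=1+O(\eps h_i^2e^{-\kappa t})$, because $|H_i'|\le CH_i^2$. For $\eps$ small, a continuity argument gives $1/2\le\dot h_i\le2$ for all $t$, and then $h_i=t+O(1)$. So $m_1>0>m_2$ forever, $\phi=1/|m_2|$ is increasing, and
\[1/m_1=\log t+o(1),\qquad\phi+\tfrac12\sin\phi=\log t+o(1).\]
For $g=m_1+m_2$, these relations and the differential equations give
\[g=-\frac{\sin\phi+o(1)}{2\log^2t},\qquad
\dot g=\frac1{t\log^2t}\left(\frac1{1+\frac12\cos\phi}-1+o(1)\right).\]
Thus the large zeros of $g$ form a sequence $(T_n)_n$ with $\phi(T_n)=n\pi+o(1)$, and $g$ changes sign at each of them. The integral of $|g|$ over the first half of $[T_n,T_{n+1}]$ tends to infinity.

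Take $n$ large with $g>0$ on $(T_n,T_{n+1})$. Since $G_3(m)\ge m$ for $m\le1/2$, on this interval $\dot m_3\ge g-O(e^{-\kappa t})$ whenever $m_3\le2/5$. Consequently
\begin{equation}\label{eq:mono}
\min\{m_3,2/5\}\ \mbox{ decreases by at most $o(1)$ on any subinterval,}
\end{equation}
and $m_3\ge1/3$ throughout the second half of the interval. There $m_4+6m_3\ge1-o(1)$, so $m_4(T_{n+1})\ge\tanh2-o(1)>1/2$. The symmetric argument on the preceding interval gives $m_4(T_n)<-1/2$. Hence there are $T_n<r_n<r_n'<T_{n+1}$ with $m_4(r_n)=-1/2$ and $m_4(r_n')=1/2$.

If every limit point were a PNE, then $\tanh(2m_4+12m_3)-m_4$ would tend to zero. This would give $6m_3(r_n)\to c$ and $6m_3(r_n')\to-c$, where $c=\frac12-\frac12\operatorname{artanh}\frac12\in(0,\frac12)$, contradicting (\ref{eq:mono}). \qed

By Lemma \ref{lem:game}, this field is $C^\infty$ and satisfies (B). So analyticity cannot be weakened to $C^\infty$ smoothness in Theorem \ref{th:point} $(ii)$ or Theorem \ref{th:game} $(i)$.

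\section{Appendix}\label{sec:app}

\subsection{Proof of Proposition \ref{prop:examples}}

We work on $\{X(t_k)\in\cN\}$. For $s\ge0$ with $s\sigma_k\le1/4$, we construct below a probability $\Q=\Lambda\Pr$, equal to $\Pr$ when $s=0$, with the following properties. First,
\begin{equation}\label{eq:density}
\E(\Lambda\mid\cG_k)=1,\qquad\E(\Lambda^2\mid\cG_k)\le e^{Cs^2}.
\end{equation}
Secondly, for $t_k\le t\le t_{k+1}$,
\begin{equation}\label{eq:decomp}
\begin{gathered}
X(t)=X(t_k)+\int_{t_k}^t\big(F(X(r))+g(r)\big)\,dr+W(t),\\
C^{-1}s\sigma_k\one\le g\le Cs\sigma_k\one,\qquad\E_\Q(\sup\|W\|\mid\cG_k)\le C\sigma_k.
\end{gathered}
\end{equation}
Here $C$ depends neither on $s$ nor on $k$.

These properties imply Hypothesis \ref{H:X}. Part $(i)$ follows from the case $s=0$ and Gronwall's lemma. For part $(ii)$, let $\dot y=F(y)+g$ with $y(t_k)=X(t_k)$. For fixed $s$ and large $k$, $y$ stays in $\cD$ by (\ref{eq:confine}). By (M2) and Gronwall's lemma,
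\[y(t_{k+1})-\Phi_{t_{k+1}-t_k}(X(t_k))\ge e^{-2L}C^{-1}s\sigma_k\one,\qquad\|X-y\|\le e^{2L}\sup\|W\|.\]
Given $r$, choose $s$ with $e^{-2L}C^{-1}s\ge r+2Ce^{2L}$. Markov's inequality gives $\Q(\xi_k\ge r\sigma_k\one\mid\cG_k)\ge1/2$. By (\ref{eq:density}) and the Cauchy--Schwarz inequality,
\[\Pr(\xi_k\ge r\sigma_k\one\mid\cG_k)\ge\tfrac14e^{-Cs^2}.\]

\paragraph{Diffusion processes.} Take $t_k=k$, $\sigma_k=\sqrt{\gamma(k)}$ and
\[\Lambda=\exp\big(s\langle\one,B_{k+1}-B_k\rangle-ds^2/2\big).\]
The Cameron--Martin formula and Doob's inequality give (\ref{eq:density}) and (\ref{eq:decomp}) with $g(t)=s\sqrt{\gamma(t)}\,\one$.

\paragraph{Robbins--Monro algorithms.} Choose $n_0\ge1$ such that $\gamma_n\le1$ for $n>n_0$. Let $n_{k+1}$ be the first $n$ with $\tau_n\ge\tau_{n_k}+1$. Put $t_k=\tau_{n_k}$, $\cG_k=\cF_{n_k}$ and $\sigma_k=n_k^{-1/2}$. By Hypothesis \ref{H:RM} $(i)$, the ratios $n_{k+1}/n_k$ stay in a compact subset of $(1,\infty)$. So $(\sigma_k)_k$ decays as required.

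We need $\cF_{n+1}$-measurable real variables $\zeta_{n+1}$ such that
\begin{equation}\label{eq:zeta}
|\zeta_{n+1}|\le2,\qquad\E(\zeta_{n+1}\mid\cF_n)=0,\qquad\E(\zeta_{n+1}U_{n+1}\mid\cF_n)\ge\tfrac c2\one.
\end{equation}
Let $\nu$ be the conditional law of $U_{n+1}$ given $\cF_n$. As $\varphi$ ranges over the continuous functions $\R^d\to[-1,1]$, the vectors $\int\varphi(w)w\,d\nu(w)$ form a convex set with support function $\ell\mapsto\int|\langle\ell,w\rangle|\,d\nu(w)$. This set meets the open orthant $\{z\gg\frac c2\one\}$. Otherwise a separating hyperplane would give a probability vector violating Hypothesis \ref{H:RM} $(iii)$. Fix a sequence of functions $\varphi$ that is dense for locally uniform convergence, and take the first one whose vector lies in this orthant. This choice is $\cF_n$-measurable, and $\zeta_{n+1}=\varphi(U_{n+1})-\int\varphi\,d\nu$ satisfies (\ref{eq:zeta}).

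Now set
\[\Lambda=\prod_{n_k\le n<n_{k+1}}(1+s\sigma_k\zeta_{n+1}).\]
Each factor lies in $[1/2,3/2]$, has conditional mean one, and has conditional second moment at most $1+4s^2\sigma_k^2$. This gives (\ref{eq:density}). On $[\tau_n,\tau_{n+1})$ let
\[g=\E_\Q(U_{n+1}\mid\cF_n)=s\sigma_k\,\E(\zeta_{n+1}U_{n+1}\mid\cF_n),\]
which has the bounds stated in (\ref{eq:decomp}).

Under $\Q$ the conditional second moments of the noise remain bounded. The remainder $W$ is the sum of two terms. One is the interpolated $\Q$-martingale with increments $\gamma_{n+1}(U_{n+1}-g(\tau_n))$. By Doob's inequality its supremum has conditional mean $O(\sigma_k)$. The other is a discretization error, bounded by
\[L\sum_{n_k\le n<n_{k+1}}\gamma_{n+1}^2\big(\|F(x_n)\|+\|U_{n+1}\|\big).\]
Since $x_{n_k}$ lies in a bounded set, the discrete Gronwall lemma bounds $\E_\Q(\|F(x_n)\|\mid\cG_k)$ over this range. So the error has conditional mean $O(\sigma_k^2)$, and (\ref{eq:decomp}) follows. \qed

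\section*{References}
{\small
\begin{description}
\item Angeli, D., Hirsch, M. W. and Sontag, E. D. (2009). Attractors in coherent systems of differential equations. \emph{J. Differential Equations} 246, 3058--3076.
\item Bena\"{\i}m, M. (1996). A dynamical system approach to stochastic approximations. \emph{SIAM J. Control Optim.} 34, 437--472.
\item Bena\"{\i}m, M. (1999). Dynamics of stochastic approximation algorithms. \emph{S\'eminaire de Probabilit\'es} XXXIII, 1--68.
\item Bena\"{\i}m, M. (2000). Convergence with probability one of stochastic approximation algorithms whose average is cooperative. \emph{Nonlinearity} 13, 601--616.
\item Bena\"{\i}m, M. and Faure, M. (2012). Stochastic approximation, cooperative dynamics and supermodular games. \emph{Ann. Appl. Probab.} 22, 2133--2164. Statement numbers refer to arXiv:1001.4871.
\item Bena\"{\i}m, M. and Hirsch, M. W. (1996). Asymptotic pseudotrajectories and chain recurrent flows, with applications. \emph{J. Dynam. Differential Equations} 8, 141--176.
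\item Bena\"{\i}m, M. and Hirsch, M. W. (1999). Stochastic approximation algorithms with constant step size whose average is cooperative. \emph{Ann. Appl. Probab.} 9, 216--241.
\item Berestycki, H. and Nirenberg, L. (1991). On the method of moving planes and the sliding method. \emph{Bol. Soc. Brasil. Mat.} 22, 1--37.
\item Berman, A. and Plemmons, R. J. (1994). \emph{Nonnegative Matrices in the Mathematical Sciences}. SIAM.
\item Fudenberg, D. and Kreps, D. (1993). Learning mixed equilibria. \emph{Games Econom. Behav.} 5, 320--367.
\item Glaeser, G. (1963). Racine carr\'ee d'une fonction diff\'erentiable. \emph{Ann. Inst. Fourier} 13, 203--210.
\item Hirsch, M. W. (1985). Systems of differential equations that are competitive or cooperative II: Convergence almost everywhere. \emph{SIAM J. Math. Anal.} 16, 423--439.
\item Hirsch, M. W. (1999). Chain transitive sets for smooth strongly monotone dynamical systems. \emph{Dynam. Contin. Discrete Impuls. Systems} 5, 529--543.
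\item Hofbauer, J. and Sandholm, W. H. (2002). On the global convergence of stochastic fictitious play. \emph{Econometrica} 70, 2265--2294.
\item Jiang, J. (1991). Attractors for strongly monotone flows. \emph{J. Math. Anal. Appl.} 162, 210--222.
\item Jiang, J., Sheng, X. and Wang, Y. (2025). Stochastic stability of monotone dynamical systems. I. The irreducible cooperative systems. arXiv:2412.19977.
\item Ljung, L. (1977). Analysis of recursive stochastic algorithms. \emph{IEEE Trans. Automat. Control} 22, 551--575.
\item Pemantle, R. (1990). Nonconvergence to unstable points in urn models and stochastic approximations. \emph{Ann. Probab.} 18, 698--712.
\item Raimond, O. and Tarr\`es, P. (2023). Non-convergence to unstable equilibriums for continuous-time and discrete-time stochastic processes. arXiv:2311.02978.
\item Smith, H. L. (1995). \emph{Monotone Dynamical Systems}. American Mathematical Society.
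\end{description}}

\end{document}
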